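\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\mcM}{\mathscr{M}}
\newcommand{\mcR}{\mathscr{R}}

\begin{document}

\title{\bf A Short Proof of the Rank Conditions for
Distinguishability of Linear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\bf Abstract.} Lou characterized the
distinguishability of two finite-dimensional, time-invariant linear
systems with integrable inputs by a rank condition depending on a
complex parameter. We give a short, self-contained proof of this
theorem. The difficult implication follows from the existence of an
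eigenvector, applied on the space spanned by the scalar components of
one trajectory. The input is never smoothed or differentiated, and no
Laplace transform, polynomial matrix or chain of subspaces is needed.
\end{quote}

\section{Introduction}

Let the two modes of a switched system be
\begin{equation}\label{E101}
S_i:\quad
\begin{cases}
x_i'(t)=A_ix_i(t)+B_iu(t),\qquad x_i(0)=x_{i0},\\
y_i(t)=C_ix_i(t)+G_iu(t),
\end{cases}
\qquad i=1,2,
\end{equation}
with constant coefficients
$$
A_i\in\IR^{n_i\times n_i},\quad B_i\in\IR^{n_i\times m},\quad
C_i\in\IR^{k\times n_i},\quad G_i\in\IR^{k\times m}.
$$
The dimensions $n_1$ and $n_2$ may differ. We fix $0<T<\infty$. Inputs
are integrable on $[0,T]$, states are absolutely continuous, and
equalities between integrable functions hold almost everywhere.

To identify the active mode, one must know whether the two modes can
produce the same output. Vidal, Chiuso, Soatto and Sastry
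\cite{VCSS} settled this question in the absence of inputs. The
following notion for systems with inputs is due to Lou and Si
\cite{LS}.

\begin{Definition}\label{T101}
We call $S_1$ and $S_2$ \textbf{distinguishable} on $[0,T]$ if the
only triple
$$
(x_{10},x_{20},u)\in\IR^{n_1}\times\IR^{n_2}\times L^1(0,T;\IR^m)
$$
that gives $y_1=y_2$ on $[0,T]$ is the zero triple.
\end{Definition}

Put $N=n_1+n_2$ and
$$
A=\begin{pmatrix}A_1&0\\0&A_2\end{pmatrix},\quad
B=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad
C=\begin{pmatrix}C_1&-C_2\end{pmatrix},\quad G=G_1-G_2 .
$$
Writing $X$ for the column formed by $x_1$ and $x_2$, we see that
$S_1$ and $S_2$ are distinguishable exactly when
\begin{equation}\label{E102}
X'=AX+Bu,\qquad 0=CX+Gu\qquad\text{on }[0,T]
\end{equation}
has no real solution other than $(X,u)=0$. For $\lambda\in\IC$, set
$A_\lambda=A-\lambda I$ and
\begin{equation}\label{E103}
\mcM_\lambda=\begin{pmatrix}
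C&G\\ CA_\lambda&CB\\ CA_\lambda^2&CA_\lambda B\\ \vdots&\vdots\\
CA_\lambda^N&CA_\lambda^{N-1}B\end{pmatrix},
\qquad
\mcR_\lambda=\begin{pmatrix}C&G\\ A_\lambda&B\end{pmatrix}.
\end{equation}

Lou \cite[Theorems 3.4 and 4.2]{L} proved that distinguishability
holds if and only if every $\mcM_\lambda$ has full column rank, and
then \cite[Theorem 4.3]{L} that $\mcR_\lambda$ may replace
$\mcM_\lambda$. The difficulty is to obtain a rank defect from a
non-zero solution of \eqref{E102} whose input is merely integrable.
Lou first invokes \cite{LS} to make the input analytic with exponential
growth, then uses the Laplace transform to make it an exponential
polynomial, and finally applies a differential operator to leave a
single exponential.

In other terminology, the criterion involving the Rosenbrock matrix
$\mcR_\lambda$ is classical. Without inputs it is the Hautus test
\cite{H69}. In general, distinguishability amounts to strong
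observability of $(A,B,C,G)$ together with $\ker B\cap\ker G=\{0\}$;
see \cite{H83}, \cite{K} and \cite[Chapter 7]{TSH}. This theory offers
two further proofs of the difficult implication.
\begin{itemize}
\item The geometric proof builds a decreasing chain of subspaces,
shows that it stabilizes, and shows by induction that zero-output
trajectories stay in its limit. It then makes the limit invariant by a
feedback and analyses the reduced dynamics and the remaining input
directions. See \cite[Lemmas 2 and 4]{D} for a recent form of this
reduction that allows integrable inputs, and \cite[Remark 2.5]{BL} for
the corresponding chain for matrix pencils.
\item The polynomial proof constructs a polynomial left inverse of
$\mcR_\lambda$, by unimodular reduction or by a B\'ezout identity for
the maximal minors, and applies it to \eqref{E102} as a differential
operator; compare \cite[Chapter 5]{PW}. For integrable inputs this last
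step calls for distributions or smoothing.
\end{itemize}

The proof below needs none of these constructions. We take the span of
the scalar components of the given solution, extend differentiation
arbitrarily to a linear map of this span into itself, and apply a left
eigenvector of that map to \eqref{E102}. The result is a null vector of
$\mcR_\lambda$.

Ending with an eigenvector is the idea of the Hautus test, and the
arbitrary extension plays the part of the feedback in the geometric
proof. Treating system variables as elements of a linear space is
familiar from the module approach of Fliess \cite{F}. In the easy
direction we use the exponential substitution of \cite{L}. Our
contribution is the argument on the span of a single solution, which we
have not seen elsewhere; the criteria themselves are not new. No result
of the papers cited above is used in the proofs.

\section{A Property of the Differential Operator $D$}

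Write $Df=f'$ for absolutely continuous $f$. An element of
$L^1(0,T;\IC)$ has at most one continuous representative, so $D$ is a
well-defined linear map on the elements that have an absolutely
continuous one. The space in the next lemma need not be invariant under
$D$, and it may contain discontinuous functions.

\begin{Lemma}\label{T201}
Let $H\ne\{0\}$ be a finite-dimensional complex subspace of
$L^1(0,T;\IC)$. There are $\lambda\in\IC$ and a non-zero linear
functional $\ell:H\to\IC$ such that
$$
\ell(Df)=\lambda\,\ell(f)
$$
for all absolutely continuous $f\in H$ with $Df\in H$.
\end{Lemma}

\begin{proof}
These $f$ form a subspace $H_0$ of $H$. Extend $D:H_0\to H$ to a linear
map $L:H\to H$, for instance by zero on a complement of $H_0$. The
transpose of $L$ acts on a non-zero finite-dimensional complex space,
so it has an eigenvector $\ell\ne0$. That is,
$\ell\circ L=\lambda\ell$ for some $\lambda\in\IC$.
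\end{proof}

\section{Main Results}

The following statement contains Theorems 3.4, 4.2 and 4.3 of \cite{L}.

\begin{Theorem}\label{T301}
For the systems \eqref{E101} and any $0<T<\infty$, the following are
equivalent:
\begin{itemize}
\item[\rm(i)] $S_1$ and $S_2$ are distinguishable on $[0,T]$;
\item[\rm(ii)] $\mcM_\lambda$ has full column rank for every
$\lambda\in\IC$;
\item[\rm(iii)] $\mcR_\lambda$ has full column rank for every
$\lambda\in\IC$.
\end{itemize}
\end{Theorem}

\begin{proof}
(iii)$\Rightarrow$(i). Suppose that $(X,u)\ne0$ solves \eqref{E102}.
Let $H\subseteq L^1(0,T;\IC)$ be the complex span of the $N+m$
components of $X$ and $u$. Then $H\neq\{0\}$; take $\lambda$ and $\ell$
from Lemma \ref{T201}. Applying $\ell$ to each component, define
$$
\xi=\ell(X)\in\IC^N,\qquad \eta=\ell(u)\in\IC^m.
$$
We have $(\xi,\eta)\ne0$, because $\ell\ne0$ and the components span
$H$. The components of $X'=AX+Bu$ lie in $H$, so the lemma gives
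$\ell(X')=\lambda\xi$. Hence $\ell$ turns \eqref{E102} into
$$
\lambda\xi=A\xi+B\eta,\qquad 0=C\xi+G\eta ,
$$
and $\mcR_\lambda$ has a non-zero null vector.

\medskip
(ii)$\Rightarrow$(iii). For $(\xi,\eta)\in\IC^N\times\IC^m$ put
$w=A_\lambda\xi+B\eta$. By \eqref{E103}, $(\xi,\eta)$ is a null vector
of $\mcM_\lambda$ if and only if
\begin{equation}\label{E301}
C\xi+G\eta=0,\qquad CA_\lambda^jw=0\quad(0\le j<N).
\end{equation}
It is a null vector of $\mcR_\lambda$ if and only if $C\xi+G\eta=0$ and
$w=0$. Thus $\ker\mcR_\lambda\subseteq\ker\mcM_\lambda$.

\medskip
(i)$\Rightarrow$(ii). Suppose that $(\xi,\eta)\ne0$ satisfies
\eqref{E301}. By the Cayley--Hamilton theorem, $CA_\lambda^jw=0$ for
all $j\ge0$. Therefore $Z(t)=\int_0^te^{sA_\lambda}w\,ds$ satisfies
$CZ=0$, as well as $Z'=A_\lambda Z+w$. Put
\begin{equation}\label{E302}
X(t)=e^{\lambda t}\bigl(\xi+Z(t)\bigr),\qquad u(t)=e^{\lambda t}\eta .
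\end{equation}
Then
$$
X'=e^{\lambda t}(\lambda\xi+AZ+w)=AX+Bu,\qquad
CX+Gu=e^{\lambda t}(C\xi+G\eta)=0 .
$$
As $A,B,C,G$ are real, the real and imaginary parts of $(X,u)$ both
solve \eqref{E102}. They are continuous, and at least one of them is
non-zero at $t=0$. So (i) fails.
\end{proof}

Two results of \cite{LS}, which are prerequisites of the proof in
\cite{L}, now follow as consequences.

\begin{Corollary}\label{T302}
Distinguishability of the systems \eqref{E101} does not depend on $T$.
It is also unchanged if only analytic inputs are admitted in Definition
\ref{T101}.
\end{Corollary}

\begin{proof}
Condition (ii) does not involve $T$. If (i) fails, then (ii) fails, and
the real or imaginary part of \eqref{E302} is a non-zero solution of
\eqref{E102} with analytic input. Conversely, every analytic input on
$[0,T]$ is integrable.
\end{proof}

\section{Generalization}

The proof of (iii)$\Rightarrow$(i) used only the linearity of
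differentiation. It therefore works on any measurable set of times,
even one that contains no interval. This observation is not needed for
Theorem \ref{T301}.

\begin{Theorem}\label{T401}
Let the systems \eqref{E101} be distinguishable on $[0,T]$. Take any
initial states and any $u\in L^1(0,T;\IR^m)$. If $y_1=y_2$ almost
everywhere on a measurable set $E\subseteq[0,T]$, then $x_1$, $x_2$ and
$u$ vanish almost everywhere on $E$.
\end{Theorem}

\begin{proof}
Let $f$ be absolutely continuous on $[0,T]$. Its derivative vanishes at
each non-isolated zero of $f$ at which it exists, and $f$ has at most
countably many isolated zeros. So $f=0$ a.e.\ on $E$ implies $f'=0$
a.e.\ on $E$. Consequently $D(f|_E)=f'|_E$ defines a linear map on the
subspace of $L^1(E;\IC)$ formed by restrictions of absolutely
continuous functions. The proof of Lemma \ref{T201} applies unchanged
to this map.

The equations in \eqref{E102} hold a.e.\ on $E$. If $(X,u)|_E\ne0$,
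repeat the proof of (iii)$\Rightarrow$(i) with $H\subseteq L^1(E;\IC)$
spanned by the components of $X|_E$ and $u|_E$. It produces a non-zero
null vector of some $\mcR_\lambda$, contrary to Theorem \ref{T301}.
\end{proof}

\end{document}
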